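# On the Scaling Accuracy Required by a Mehrotra-Type Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koulaei and Terlaky carried a safeguarded Mehrotra-type algorithm, and a modified version of it, from linear to semidefinite optimization by symmetrizing with the exact Nesterov–Todd scaling matrix. We determine how far the scaling may deviate from this choice when the resulting Newton systems are solved exactly. Let $n\ge4$ be the order of the matrices and $\gamma\in(0,\frac12)$ the neighborhood parameter, with $n/\gamma$ large. Up to absolute constant factors, the worst-case admissible relative error is $(\gamma/n)^{3/2}$ for the algorithm and $(\gamma/n)^{5/4}$ for the modified version. Below these thresholds both methods are polynomial for fixed $\gamma$. Above them both can stall at a nonoptimal point. For fixed $\gamma$ and large $n$, errors of the same order in $n$ can cause a stall in the second iteration from a start on the central path. For fixed $\gamma$, no rule for the centering parameter, the nonnegative weight of the second order term and the step size tolerates errors beyond order $1/n$ from all starting points in the neighborhood. A simple rule attains this order.

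**Keywords:** Semidefinite optimization, Mehrotra-type algorithm, Nesterov–Todd scaling, wide neighborhood, lower bounds.

## 1 Introduction

Primal-dual interior point methods for semidefinite optimization (SDO) involve a choice that does not arise in linear optimization (LO): the complementarity equation has to be symmetrized. In the scheme of Zhang [13] the choice is a nonsingular scaling matrix $P$. In narrow neighborhoods of the central path it has little effect on the theory, since Monteiro [5] proved polynomial convergence for all $P$. For the wide neighborhood, Monteiro and Zhang [6] treated the scalings that make the primal and dual matrices commute. The scaling of Nesterov and Todd (NT) [8] is one of them.

Most implementations use the second order correction of Mehrotra [4]. In LO this correction can be harmful, see Cartis [1] and Salahi, Peng and Terlaky [10], and the latter authors obtained polynomial bounds by adding a safeguard. Koulaei and Terlaky [3] extended the safeguarded algorithm to SDO. They also considered a modified version, in which the second order term is multiplied by the predictor step size $\alpha_a$. Their iteration bounds assume that $P$ is exactly the NT scaling.

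Other scalings are known to cause difficulties. Todd, Toh and Tütüncü [11] showed that the direction with $P=I$ need not be well defined. Muramatsu and Vanderbei [7] gave a problem on which primal-dual affine scaling, which uses neither centering nor a neighborhood, fails for several directions but converges for the NT direction. On the computational side, Kočvara [2] discusses the numerical sensitivity of the computed NT scaling. We know of no published result that determines how close to the NT scaling $P$ has to be in a wide neighborhood.

We answer this question for the algorithms of [3]. Put $\kappa=n/\gamma$, and give the second order term the weight $\alpha_a^p$, where $0\le p\le2$. We prove an iteration bound, polynomial for fixed $\gamma$, when the relative error of the scaling is at most
$$\tfrac1{40}\,\kappa^{-(6-p)/4}.$$
For $n\ge4$ and $\kappa\ge3\cdot10^5$ we give a problem with two constraints on which the error
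$$200\,\kappa^{-(6-p)/4}$$
makes the algorithm stall. The main cases are listed below, with $L=\log(X^0\bullet S^0/\epsilon)$ and with $\gamma$ fixed in the last column.

| Weight | Method | Admissible error | Iterations proved below the threshold |
|---|---|---|---|
| $1$ | Algorithm 1 of [3] | $\Theta((\gamma/n)^{3/2})$ | $\mathcal O(n^2L)$ |
| $\alpha_a$ | modified version in [3] | $\Theta((\gamma/n)^{5/4})$ | $\mathcal O(n^{3/2}L)$ |
| $\alpha_a^2$ | variant considered here | $\Theta(\gamma/n)$ | $\mathcal O(nL)$ |

For example, if $n=10^4$ and $\gamma=10^{-3}$, a relative error below $10^{-8}$ can stop the first method. In LO the usual direction solves the symmetrized system for every $P$, so no such effect exists. Yet the data of our examples are diagonal apart from at most two blocks of order two.

Section 2 states the algorithm and rewrites its Newton systems. Section 3 proves the iteration bound. Section 4 gives the matching examples and shows that, for fixed $\gamma$, no choice of parameters improves on the order $1/n$. Section 5 produces the stall from a start on the central path, and Section 6 concludes.

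We use the following notation.

- $\mathcal S^n$: the symmetric matrices of order $n$, with $A\bullet B=\operatorname{Tr}(AB)$;
- $\|\cdot\|$, $\|\cdot\|_F$: the Euclidean or spectral norm, and the Frobenius norm;
- $A\circ B=\frac12(AB+BA)$ and $[A,B]=AB-BA$;
- $L_V$: the map $U\mapsto V\circ U$ on $\mathcal S^n$;
- $\Pi_i=e_ie_i^T$ and $J_{ij}=e_ie_j^T+e_je_i^T$, where $e_i$ is the $i$th unit vector;
- $\mathbf 1$: the vector of ones. Products, quotients and roots of vectors are taken entrywise.

## 2 The SDO problem and the algorithm with inexact scaling

This section fixes the setting and isolates the term through which a scaling error enters the Newton systems.

### 2.1 The SDO problem

We consider the pair
$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_{i=1}^my_iA_i+S=C,\ S\succeq0\Big\}.$$
The $A_i\in\mathcal S^n$ are linearly independent, and both problems are strictly feasible. Let $\mathcal L$ be the subspace of $\mathcal S^n$ with $\mathcal L^\perp=\operatorname{span}\{A_1,\dots,A_m\}$.

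Any subspace $\mathcal L$ and any $X^0,S^0\succ0$ define such a problem together with a feasible starting point. One takes a basis $A_i$ of $\mathcal L^\perp$ and sets $b_i=A_i\bullet X^0$, $C=S^0$, $y^0=0$. We specify our examples in this way and omit $y$.

With $\mu=X\bullet S/n$ and $\gamma\in(0,\frac12)$, the wide neighborhood is
$$\mathcal N_\infty^-(\gamma)=\{(X,S)\text{ strictly feasible}:\ \lambda_{\min}(XS)\ge\gamma\mu\}.$$

### 2.2 The algorithm

Let $H_P(M)=\frac12\big(PMP^{-1}+(PMP^{-1})^T\big)$. The predictor and the corrector are the pairs in $\mathcal L\times\mathcal L^\perp$ that satisfy
$$H_P(X\Delta S^a+\Delta X^aS+XS)=0,\tag{1}$$
$$H_P(X\Delta S+\Delta XS+XS+\theta\,\Delta X^a\Delta S^a-\sigma\mu I)=0.\tag{2}$$
Here $\sigma$ is the centering parameter and $\theta$ is the weight. Taking traces shows that, for every $P$, a step of size $\alpha$ along the corrector gives
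$$\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu.\tag{3}$$

The NT scaling is the matrix $T\succ0$ with $TXT=T^{-1}ST^{-1}$. We call $P$ **$\delta$-accurate** if
$$(1-\delta)T^2\preceq P^TP\preceq(1+\delta)T^2 .$$
Equivalently, $P^TP=T(I+E)T$ with $E\in\mathcal S^n$ and $\|E\|\le\delta$.

**Algorithm 1**

*Input:* $\gamma\in(0,\frac12)$, $p\in[0,2]$, $\tau\in(0,1]$, $\delta\ge0$, $\epsilon>0$ and $(X^0,S^0)\in\mathcal N_\infty^-(\gamma)$.

While $X\bullet S\ge\epsilon$:

1. Obtain a $\delta$-accurate matrix $P$.
2. Solve (1). Let $\alpha_a\in(0,1]$ be the largest feasible step along the predictor, and set $\theta=\alpha_a^p$.
3. If $\alpha_a\ge0.1$, solve (2) with $\sigma=(1-\alpha_a)^3$. Let $\alpha_c\in[0,1]$ be the largest step that keeps the point in $\mathcal N_\infty^-(\gamma)$.
4. (Safeguard.) If $\alpha_a<0.1$ or $\alpha_c<\tau$, solve (2) with $\sigma=\gamma/(1-\gamma)$ and compute $\alpha_c$ for this direction.
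5. Take the step $\alpha_c$ along the last computed corrector.

For $\delta=0$, the choices $(p,\tau)=(0,\frac23\kappa^{-2})$ and $(p,\tau)=(1,\frac38\kappa^{-1})$ give the two algorithms of [3]. For $p=2$ we also take $\tau=\frac38\kappa^{-1}$. Weighting by the square of a step size is familiar from second order methods, see [9, 12].

Our results hold whether the endpoint of a step or the whole segment is required to lie in the neighborhood. If the supremum defining $\alpha_c$ is not attained, it leads to an optimal solution and the algorithm stops. We say that the algorithm **stalls** if it takes the step $\alpha_c=0$ at the same nonoptimal point forever.

### 2.3 The Newton systems in the NT frame

At a point of $\mathcal N_\infty^-(\gamma)$ define
$$V=\frac{TXT}{\sqrt{\gamma\mu}},\qquad D_X=\frac{T\Delta XT}{\sqrt{\gamma\mu}},\qquad D_S=\frac{T^{-1}\Delta ST^{-1}}{\sqrt{\gamma\mu}},\qquad \hat{\mathcal L}=T\mathcal LT,\qquad\bar\sigma=\frac\sigma\gamma .$$
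Then $V\succeq I$, $\|V\|_F^2=\kappa$, $D_X\in\hat{\mathcal L}$ and $D_S\in\hat{\mathcal L}^\perp$. By (3), the step $\alpha$ ends in $\mathcal N_\infty^-(\gamma)$ if and only if $V+\alpha D_X$ and $V+\alpha D_S$ are positive definite and
$$\lambda_{\min}\big((V+\alpha D_X)(V+\alpha D_S)\big)\ge1-\alpha+\alpha\sigma.\tag{4}$$

Put $U=D_X+D_S$ and $Q=D_X-D_S$. The matrix $Q$ is the reflection of $U$ in $\hat{\mathcal L}$. It therefore depends linearly on $U$, and $\|Q\|_F=\|U\|_F$. A superscript $a$ marks the same quantities for the predictor.

Let $\delta\le\frac12$. For a skew-symmetric $K$, let $\Phi(K)$ be the solution $M\in\mathcal S^n$ of
$$M+E\circ M=\tfrac12[K,E].\tag{5}$$
Since $\|E\circ M\|_F\le\delta\|M\|_F$, this solution exists, is unique, is linear in $K$, and satisfies
$$\|\Phi(K)\|_F\le2\delta\|K\|_F.\tag{6}$$

The next lemma treats the skew-symmetric part of the Newton equation as a perturbation, in the spirit of [5].

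**Lemma 2.1.** *If $\delta\le\frac12$, then (1) and (2) are equivalent to*
$$V\circ U^a=-V^2+\Phi\big(\tfrac12[Q^a,V]\big),\tag{7}$$
$$V\circ U=\bar\sigma I-V^2+\tfrac\theta4\big((Q^a)^2-(U^a)^2\big)+\Phi\big(\tfrac\theta4[Q^a,U^a]\big)+\Phi\big(\tfrac12[Q,V]\big).\tag{8}$$

*Proof.* The equation $H_P(N)=0$ means $P^TPN+N^TP^TP=0$. Write $TNT^{-1}/(\gamma\mu)=M+K$, with $M$ symmetric and $K$ skew-symmetric. The equation becomes
$$(I+E)(M+K)+(M-K)(I+E)=0,$$
which is (5). It remains to insert the decompositions
$$VD_S+D_XV=V\circ U+\tfrac12[Q,V],\qquad D_XD_S=\tfrac14(U^2-Q^2)+\tfrac14[Q,U]\tag{9}$$
and their counterparts for the predictor. $\square$

**Lemma 2.2.** *Let $\delta\le\frac12\kappa^{-1/2}$. Then*
$$\big\|\Phi\big(\tfrac12[Q,V]\big)\big\|_F\le\delta\sqrt\kappa\,\|U\|_F.\tag{10}$$
*For each $R\in\mathcal S^n$, the equation $V\circ U=R+\Phi(\frac12[Q,V])$ has exactly one solution, and $\|U\|_F\le2\|L_V^{-1}R\|_F$. In particular, (1) and (2) are uniquely solvable.*

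*Proof.* Inequality (10) follows from (6) and Lemma A.1. By the same lemma $L_V^{-1}$ does not increase the Frobenius norm. Hence the linear map $U\mapsto L_V^{-1}\Phi(\frac12[Q,V])$ has norm at most $\frac12$, which gives the remaining claims. $\square$

## 3 Complexity analysis below the threshold

Throughout this section we assume
$$\delta\le\tfrac1{40}\kappa^{-(6-p)/4},\tag{11}$$
and we write $\omega=\kappa^{1-p/4}$. Thus $\omega\ge\sqrt\kappa$ and $\delta\kappa\le\delta\omega\sqrt\kappa\le\frac1{40}$.

The first lemma controls the predictor. Its first inequality takes the place of Lemma 3.6 of [3].

**Lemma 3.1.** *We have $(U^a)^2\preceq\frac65V^2$, $\ \|Q^a\|_F^2=\|U^a\|_F^2\le\frac65\kappa$, and*
$$\alpha_a^p\,\big\|L_V^{-1}\big((Q^a)^2\big)\big\|_F\le4\omega .$$

*Proof.* Lemma 2.2 gives $\|U^a\|_F\le2\sqrt\kappa$. By (7) and (10), $\|U^a+V\|_F\le2\delta\kappa\le\frac1{20}$. Since $V\succeq I$, it follows that $U^a\preceq0$ and that $\|U^au\|\le1.05\|Vu\|$ for all $u\in\mathbb R^n$. This proves the first claim, and the second follows by taking traces.

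Let $Z=V^{-1/2}Q^aV^{-1/2}$. Feasibility of the predictor step means $V+\frac{\alpha_a}2(U^a\pm Q^a)\succeq0$. As $U^a\preceq0$, we get $\alpha_a\|Z\|\le2$. Consequently the number
$$\Gamma=\|V^{-1/2}(Q^a)^2V^{-1/2}\|_F=\|ZVZ\|_F$$
satisfies both $\Gamma\le\frac65\kappa$ and $\alpha_a^2\Gamma\le4\sqrt\kappa$. Hence
$$\alpha_a^p\Gamma=\Gamma^{1-p/2}(\alpha_a^2\Gamma)^{p/2}\le4\omega,$$
and Lemma A.1 gives the last claim. $\square$

We can now bound the step of a safeguard iteration.

**Lemma 3.2.** *If $\sigma=\gamma/(1-\gamma)$, then $\alpha_c\ge1/(12\omega^2)$.*

*Proof.* Here $\bar\sigma=1+\sigma\le2$. Every eigenvalue $v\ge1$ of $V$ satisfies $|\bar\sigma/v-v|\le v$, so
$$\|L_V^{-1}(\bar\sigma I-V^2)\|_F\le\sqrt\kappa.$$
From $0\preceq V^{-1/2}(U^a)^2V^{-1/2}\preceq\frac65V$ and Lemma A.1 we get $\|L_V^{-1}((U^a)^2)\|_F\le\frac65\sqrt\kappa$. By (6), the first $\Phi$-term in (8) has Frobenius norm at most $\frac65\delta\kappa\le0.03$. Lemmas 2.2 and 3.1 now yield
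$$\|Q\|_F=\|U\|_F\le2\big(\sqrt\kappa+\omega+0.3\sqrt\kappa+0.03\big)\le5\omega .$$

By (10), the second $\Phi$-term in (8) has norm at most $5\delta\omega\sqrt\kappa\le0.125$. Dropping $(Q^a)^2\succeq0$ from (8), we obtain
$$V\circ U\succeq(1+\sigma-0.155)I-1.3V^2 .$$
Let $0\le\alpha\le1/(12\omega^2)$. By (9), the symmetric part of $(V+\alpha D_X)(V+\alpha D_S)$ is
$$V^2+\alpha V\circ U+\tfrac{\alpha^2}4(U^2-Q^2)\succeq\big(1-\alpha+\alpha\sigma+\alpha(0.545-6.25\,\omega^2\alpha)\big)I\succeq(1-\alpha+\alpha\sigma)I .$$
The product is therefore nonsingular on this interval, so both factors remain positive definite. Lemma A.2 gives (4). $\square$

**Theorem 3.3.** *Under (11), for every choice of $\delta$-accurate scalings, Algorithm 1 is well defined and terminates within*
$$\mathcal O\left(\Big(\frac{\kappa^{2-p/2}}{1-2\gamma}+\frac1\tau\Big)\log\frac{X^0\bullet S^0}\epsilon\right)$$
*iterations. The implied constant is absolute.*

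*Proof.* By (3) and Lemma 3.2, a safeguard iteration multiplies $\mu$ by at most $1-(1-2\gamma)/(12\omega^2)$. Any other iteration has $\sigma\le0.9^3$ and $\alpha_c\ge\tau$, so it multiplies $\mu$ by at most $1-\tau/4$. $\square$

**Remark 3.4.** For $p=1$ and fixed $\gamma$ this bound is $\mathcal O(n^{3/2}L)$, whereas Theorem 4.6 of [3] states $\mathcal O(nL)$ for exact scaling. The proof of Lemma 4.2 in [3] inserts a lower bound on $\alpha_a$ where an upper bound is needed, so we have not relied on it.

## 4 Examples above the threshold

All our examples use the same scaling rule,
$$P=\big(T(I-\delta J_{12})T\big)^{1/2}.\tag{12}$$
It is $\delta$-accurate, with $E=-\delta J_{12}$, and it depends continuously on the iterate. We always have $\delta\le\frac12\kappa^{-1/2}$. By Lemma 2.2, the failures below are therefore not caused by a singular Newton system.

We first compute the effect of this error on the diagonal of the corrector.

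**Lemma 4.1.** *Let $P$ be given by (12), and let $V=\operatorname{diag}(v_1,\dots,v_n)$ with $v_2=1$. Suppose that the reflection of $-V$ in $\hat{\mathcal L}$ has no nonzero off-diagonal entry in rows 1 and 2. Then $U^a=-V$, and for all $\sigma$ and $\theta$,*
$$v_iU_{ii}=\bar\sigma-v_i^2+\tfrac\theta4\big(((Q^a)^2)_{ii}-v_i^2\big)\qquad(i\ge3),\tag{13}$$
$$U_{22}=\bar\sigma-1+\tfrac\theta4\big((Q^a_{22})^2-1\big)-\tfrac\delta2(v_1-1)Q_{12}.\tag{14}$$

*Proof.* Take $U^a=-V$. Then $[Q^a,V]$ vanishes in rows and columns 1 and 2, so its products with $E$ are zero and $\Phi([Q^a,V])=0$. Thus (7) holds, and the first $\Phi$-term of (8) vanishes.

Let $K=\frac12[Q,V]$ and $M=\Phi(K)$. For $i\ge3$, the $(i,i)$ entry of (5) reads $M_{ii}=0$. The leading $2\times2$ block of (5) involves only the leading blocks of $M$ and $K$, and its right-hand side is $\delta K_{12}\operatorname{diag}(-1,1)$. This matrix anticommutes with the leading block of $E$, so it is also the leading block of $M$. Hence
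$$M_{22}=\delta K_{12}=-\tfrac\delta2(v_1-1)Q_{12}.$$
Now (13) and (14) are diagonal entries of (8). $\square$

Formula (14) explains the exponents. The neighborhood allows $v_1$ to be of order $\sqrt\kappa$, and the corrector can have size $\kappa^{1-p/4}$. The next lemma creates a large second order term in position $(4,4)$ and uses one constraint to transfer it to $Q_{12}$. The subspaces $\mathcal K_1$ and $\mathcal K_2$ are needed only in Section 5, where they hold the directions of the preceding iteration.

**Lemma 4.2.** *Let $V$ be diagonal with $v_2=v_4=1$. Let $\mathcal K_1\perp\mathcal K_2$ be spaces of diagonal matrices whose second and fourth diagonal entries agree. Write*
$$V=V_0+V_1+V_2,\qquad V_1\in\mathcal K_1,\quad V_2\in\mathcal K_2,\quad V_0\perp\mathcal K_1+\mathcal K_2,$$
*and put $\rho=\|V_0\|_F$ and $z=(V_2-V_1)_{22}$. Suppose that*
$$\hat{\mathcal L}^\perp=\mathcal K_2+\operatorname{span}\Big\{V_0+\tfrac\rho{\sqrt2}J_{34},\ \ \Pi_4-\Pi_2-J_{12}\Big\}\tag{15}$$
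*and that $P$ is given by (12). Then $\mathcal K_1\subseteq\hat{\mathcal L}$, and*
$$Q^a=V_2-V_1+\tfrac\rho{\sqrt2}J_{34},\qquad\alpha_a=\min\Big\{1,\ \frac2{1+\|V^{-1/2}Q^aV^{-1/2}\|}\Big\}.\tag{16}$$
*If moreover $\sigma\ge0$, $\theta\in[0,1]$ and*
$$\delta(v_1-1)\,\theta\rho^2\ge32(1+\bar\sigma)+8z^2,\tag{17}$$
*then $U_{22}\le-2$, and no step $\alpha>0$ along the corrector ends in $\mathcal N_\infty^-(\gamma)$.*

*Proof.* The second and fourth diagonal entries of $V_0$ agree, because this holds for $V$, $V_1$ and $V_2$. Taking inner products with the generators in (15) shows that $\hat{\mathcal L}$ contains
$$\mathcal K_1,\qquad V_0-\tfrac\rho{\sqrt2}J_{34},\qquad\Pi_4-\Pi_2+J_{12}.$$
Hence the reflection of $-V$ in $\hat{\mathcal L}$ is the matrix $Q^a$ of (16), and Lemma 4.1 applies. The formula for $\alpha_a$ follows from the feasibility condition $(1-\frac\alpha2)V\pm\frac\alpha2Q^a\succeq0$.

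Adding the equations $D_X\bullet(\Pi_4-\Pi_2-J_{12})=0$ and $D_S\bullet(\Pi_4-\Pi_2+J_{12})=0$ gives
$$U_{44}-U_{22}=2Q_{12}.$$
We have $Q^a_{22}=z$ and $((Q^a)^2)_{44}=z^2+\rho^2/2$. Subtracting (14) from (13) with $i=4$ therefore yields
$$2Q_{12}=\frac{\theta\rho^2}8+\frac\delta2(v_1-1)Q_{12}.$$
Since $0\le\delta(v_1-1)\le\frac12$, we obtain $Q_{12}\ge\theta\rho^2/16$. By (14) and (17),
$$U_{22}\le\bar\sigma-1+\frac{z^2}4-\frac{\delta(v_1-1)\theta\rho^2}{32}\le-2 .$$

Let $\alpha>0$ and suppose that $V+\alpha D_X$ and $V+\alpha D_S$ are positive definite. Their $(2,2)$ entries are positive and have mean $1+\alpha U_{22}/2\le1-\alpha$. Thus $\alpha<1$. By Lemma A.2, the left-hand side of (4) is at most $(1-\alpha)^2$, which is less than $1-\alpha+\alpha\sigma$. $\square$

In the next two theorems we start from
$$X^0=S^0=\operatorname{diag}(v,1,v,1,1,\dots,1),\qquad 2v^2+n-2=\kappa.\tag{18}$$
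This point has $\gamma\mu=1$ and lies in $\mathcal N_\infty^-(\gamma)$. Moreover $T=I$ and $V=X^0$. Since $\gamma<\frac12$, we have $\kappa/4\le v^2\le\kappa/2$.

**Theorem 4.3.** *Let $n\ge4$, $\gamma\in(0,\frac12)$, $\kappa\ge3\cdot10^5$, $p\in[0,2]$ and $\delta=200\,\kappa^{-(6-p)/4}$. Consider the problem with starting point (18) and constraint matrices*
$$A_1=X^0+\sqrt{\kappa/2}\;J_{34},\qquad A_2=\Pi_4-\Pi_2-J_{12}.$$
*For every $\tau$ and every $\epsilon\le X^0\bullet S^0$, Algorithm 1 with the scaling (12) stalls at the starting point.*

*Proof.* We have $\delta\le200/\kappa\le\frac12\kappa^{-1/2}$. Apply Lemma 4.2 with $\mathcal K_1=\mathcal K_2=\{0\}$, so that $\rho^2=\kappa$ and $z=0$. Then
$$\|V^{-1/2}Q^aV^{-1/2}\|^4=\frac{\kappa^2}{4v^2}\in[\kappa/2,\ \kappa].$$
As $\kappa/2>19^4$, formula (16) gives $\kappa^{-1/4}\le\alpha_a<0.1$. The algorithm therefore uses the safeguard, with $\bar\sigma<2$ and $\theta\ge\kappa^{-p/4}$. Finally $v-1\ge0.49\sqrt\kappa$, so
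$$\delta(v-1)\theta\rho^2\ge98>32(1+\bar\sigma).$$
Hence $\alpha_c=0$, and every later iteration repeats this one. $\square$

Theorems 3.3 and 4.3 determine the admissible error up to an absolute factor, in $n$ and $\gamma$ simultaneously. Among these weights, $p=2$ is the most tolerant. We now show that, for fixed $\gamma$, its order $1/n$ cannot be improved by any other choice of the parameters. The case $\theta=0$ is the usual long-step direction.

**Theorem 4.4.** *Let $n\ge600$, $\gamma\in(0,\frac12)$ and $\delta=12\sqrt\gamma/n$. There is a problem with $m=2$ and starting point (18) such that, with the scaling (12), no choice of $\sigma\ge0$, $\theta\ge0$ and $\alpha>0$ gives a step along the solution of (2) that ends in $\mathcal N_\infty^-(\gamma)$.*

*Proof.* Note that $\delta=12/\sqrt{n\kappa}\le\frac12\kappa^{-1/2}$. Let
$$G=\operatorname{diag}\Big(0,\,0,\,-\frac{n-6}v,\,1,\,-2,\,1,\dots,1\Big),\qquad A_1=\tfrac65\Pi_4+\tfrac35\Pi_5,\qquad A_2=G-\frac{\|G\|_F}{\sqrt2}J_{12}.$$
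Then $G\bullet V=G\bullet A_1=0$ and $A_1\bullet V=A_1\bullet A_1$, so $A_1-V\in\mathcal L$. Lemma 4.1 applies, with $D_X^a=A_1-V$ and $D_S^a=-A_1$, and
$$\tfrac14\big((Q^a)^2-V^2\big)=\tfrac6{25}(\Pi_4-\Pi_5).$$

The matrix $G+\frac{\|G\|_F}{\sqrt2}J_{12}$ lies in $\mathcal L$ and is therefore orthogonal to $D_S$. Together with $D_X\bullet A_2=0$ and (13), this gives
$$\sqrt2\,\|G\|_F\,Q_{12}=G\bullet U=\bar\sigma(n-6)(1-v^{-2})+\tfrac{18}{25}\theta .$$
Since $v^2\ge n/2$, we have $\|G\|_F^2\le3n$ and $(n-6)(1-v^{-2})\ge n-8$. Thus $Q_{12}\ge0.4\,\bar\sigma\sqrt n$, with strict inequality if $\theta>0$. Also $v-1\ge0.47\sqrt\kappa$. By (14),
$$U_{22}=\bar\sigma-1-\tfrac\delta2(v-1)Q_{12}\le-1,$$
again with strict inequality if $\theta>0$.

Both $A_1$ and $A_2$ have a zero $(2,2)$ entry, so $(D_S)_{22}=0$. The product of the $(2,2)$ entries of $V+\alpha D_X$ and $V+\alpha D_S$ is thus $1+\alpha U_{22}$. This is less than $1-\alpha+\alpha\sigma$ unless $\sigma=\theta=0$. In that remaining case the corrector equals the predictor, and the product of the $(4,4)$ entries is $1-\alpha-\frac6{25}\alpha^2<1-\alpha$. In both cases Lemma A.2 shows that the step does not end in the neighborhood. $\square$

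## 5 Stalling from the central path

The point (18) lies on the boundary of the neighborhood. We now show that both algorithms of [3] can run into a stall by themselves, starting from $X^0=S^0=I$.

Fix $\gamma\in(0,\frac12)$ and $p\in[0,1]$, and let $n$ be sufficiently large. In this section the constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$. Put $\sigma=\gamma/(1-\gamma)$, $\nu=1-\sigma$, $k=\lfloor n/6\rfloor-1$ and
$$a=\sqrt{\frac{\sigma n}2},\qquad q_0=\sqrt{\frac{\nu n}{6k}},\qquad\theta_0=\Big(\frac2{1+a}\Big)^p,\qquad g=\frac{\theta_0(a^2-1)}4,\qquad\alpha_0=\frac a{20g}.$$
Since $p\le1$, we have $g\ge(a-1)/2$. Hence $\alpha_0\le\frac19$ for large $n$. Also $q_0\to\sqrt\nu<1$.

Define $h>0$ by
$$\Big(1-\frac{\alpha_0}2\Big(\nu+\frac{\theta_0}4\Big)\Big)^2-\frac{\alpha_0^2h^2}4=\gamma(1-\alpha_0\nu).\tag{19}$$
The first square lies between $(67/72)^2$ and $1$, so $0.6\le\alpha_0h/2\le1$. In particular $h>10$ and $h/g=\mathcal O(n^{-1/2})$.

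From the indices $7,\dots,n$ form six classes of size $k$, labeled $(r,j)$ with $r\in\{-1,1\}$ and $j\in\{-1,0,1\}$. At most five indices remain. Define $q,w\in\mathbb R^n$ as follows, where $\zeta>0$ is fixed below.

| Index | $1$ | $3$ | $2,4$ | $5,6$ | class $(r,j)$ | remaining |
|---|---|---|---|---|---|---|
| $q_i$ | $a$ | $-a$ | $0$ | $0$ | $rq_0$ | $0$ |
| $w_i$ | $-\nu g$ | $\nu g$ | $h$ | $-h$ | $rg(\sqrt{2\sigma}\,q_0+j\zeta)/\sqrt n$ | $0$ |

Let $u=\frac{\theta_0}4(q^2-\mathbf 1)$, so that $u_1=u_3=g$. Direct computation gives $\|q\|^2=n$, hence $\mathbf 1^Tu=0$, and also $q^Tw=0$. Some permutation of the indices changes the signs of $q$ and $w$ and fixes $\mathbf 1$ and $u$. Thus $\mathbf 1,q,u,w$ are pairwise orthogonal. Furthermore,
$$\frac{\|u\|^2}{g^2}=2+\mathcal O(1/n),\qquad\frac{\|w\|^2}{g^2}=2\nu+\frac{4h^2}{g^2}+\frac{4k}n\zeta^2 .$$
We can therefore choose $\zeta$ so that $\|w\|=\|u\|$, and then $\zeta\to\sqrt{3\sigma}$. With this choice,
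$$\operatorname{span}\{q-\mathbf 1,\ u+w\}\ \perp\ \operatorname{span}\{q+\mathbf 1,\ u-w\}.\tag{20}$$

The first iteration will move along the diagonal matrices with entries
$$x(\alpha)=\mathbf 1+\frac\alpha2\big(\nu(q-\mathbf 1)+u+w\big),\qquad s(\alpha)=\mathbf 1+\frac\alpha2\big(-\nu(q+\mathbf 1)+u-w\big).$$
We write $x=x(\alpha_0)$ and $s=s(\alpha_0)$. The next lemma identifies $\alpha_0$ as the largest step.

**Lemma 5.1.** *For $0\le\alpha\le\alpha_0$, the vectors $x(\alpha)$ and $s(\alpha)$ are positive and*
$$x_i(\alpha)s_i(\alpha)\ge\gamma(1-\alpha\nu)\quad\text{for all } i.$$
*For $i=2,4$, equality holds at $\alpha_0$ and the inequality fails for all $\alpha>\alpha_0$. The entries $x_i$ and $s_i$ are $\Theta(\sqrt n)$ for $i=1,3$, and $\Theta(1)$ for all other $i$.*

*Proof.* For $i\in\{2,4,5,6\}$, the function $x_i(\alpha)s_i(\alpha)-\gamma(1-\alpha\nu)$ is a strictly concave quadratic, because $h>\nu+\theta_0/4$. It is positive at $0$ and vanishes at $\alpha_0$ by (19). This gives the sign claims, and both factors stay positive by continuity. Also $x_i+s_i\le2$ and $x_is_i\ge8\gamma/9$, so $x_i$ and $s_i$ are $\Theta(1)$.

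For $i\in\{1,3\}$, the slopes of $x_i(\alpha)$ and $s_i(\alpha)$ are, in some order,
$$\tfrac12\big(\nu(a-1)+\sigma g\big)\qquad\text{and}\qquad\tfrac12\big((1+\nu)g-\nu(a+1)\big).$$
Since $a\le2g+1$, both lie in $[\sigma g/2-1,\ g]$ and are positive for large $n$. The claims follow from $\alpha_0g=a/20$.

For every other $i$ and $\alpha\le\alpha_0$, the numbers $x_i(\alpha)$ and $s_i(\alpha)$ differ from $1$ by at most
$$\frac1{18}\Big(2+\frac14\Big)+\frac a{40\sqrt n}\big(\sqrt{2\sigma}\,q_0+\zeta\big)<0.2 .$$
Here we used $a/\sqrt n<0.71$, and $\sqrt{2\sigma}\,q_0+\zeta\le3$ for large $n$. Their product exceeds $0.64>\gamma$. $\square$

At the point $(\operatorname{diag}x,\operatorname{diag}s)$ we have $\mu=1-\alpha_0\nu$, $T^2=\operatorname{diag}\sqrt{s/x}$ and $V=\operatorname{diag}\sqrt{xs/(\gamma\mu)}$. Up to scalar factors, the directions of the first iteration become, in this frame,
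$$B_1=T^2\operatorname{diag}(q-\mathbf 1),\qquad B_2=T^2\operatorname{diag}(x-\mathbf 1),$$
$$B_3=T^{-2}\operatorname{diag}(q+\mathbf 1),\qquad B_4=T^{-2}\operatorname{diag}(s-\mathbf 1).$$
To use Lemma 4.2 we need $V$ to be far from their span.

**Lemma 5.2.** *There is $c>0$, depending only on $\gamma$, such that*
$$\|t_0V+t_1B_1+\dots+t_4B_4\|_F\ge c\sqrt n\,\|t\|\qquad\text{for all }t\in\mathbb R^5.$$

*Proof.* We use only the entries in the six classes. There $x_i,s_i\in[0.8,1.2]$, so multiplying entry $i$ by $\sqrt{x_is_i}$ changes norms by bounded factors. The five diagonals then become
$$xs/\sqrt{\gamma\mu},\qquad s(q-\mathbf 1),\qquad s(x-\mathbf 1),\qquad x(q+\mathbf 1),\qquad x(s-\mathbf 1).$$
Apart from the factor $1/\sqrt{\gamma\mu}=\Theta(1)$, these arise from $xs,x,s,qx,qs$ by a fixed invertible linear transformation. Each class has $\Theta(n)$ members. It thus suffices to bound from below the least singular value of the $6\times5$ matrix of class values of $xs,x,s,qx,qs$.

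On class $(r,j)$ we have
$$x_i=f_0+r(f_1+jf_2),\qquad s_i=f_0-r(f_1+jf_2),$$
with $f_0,f_1,f_2$ independent of $(r,j)$. Here $f_0\in[0.8,1.2]$, $f_1$ is bounded, and $f_2=a\zeta/(40\sqrt n)$ has a positive limit. So $(f_0,f_1,f_2,q_0)$ stays in a compact set on which $f_0,f_2,q_0>0$. It is enough to prove that the matrix has full column rank on this set.

Suppose that $c_0xs+(c_1+c_3q)x+(c_2+c_4q)s$ vanishes on all six classes. For each $r$, the polynomial
$$c_0(f_0^2-\xi^2)+(c_1+c_3rq_0)(f_0+\xi)+(c_2+c_4rq_0)(f_0-\xi)$$
in $\xi$ has three distinct roots, so it is identically zero. Hence $c_0=0$ and $c_1+c_3rq_0=c_2+c_4rq_0=0$ for $r=\pm1$. All five coefficients vanish. $\square$

We are ready to assemble the two iterations.

**Theorem 5.3.** *For each $\gamma\in(0,\frac12)$ there is a constant $c_\gamma$ with the following property. Let $p\in[0,1]$, let $n$ be sufficiently large, and put $\delta=c_\gamma n^{-(6-p)/4}$. There is a problem with $m=4$ and $X^0=S^0=I$ on which Algorithm 1, with the scaling (12) and any $\epsilon\le8n/9$, stalls in its second iteration at a gap of at least $8n/9$. No other centering parameter in $[0,1]$ permits a positive step at that point. The data are diagonal apart from two blocks of order two.*

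*Proof.* Let $\mathcal K_1=\operatorname{span}\{B_1,B_2\}$ and $\mathcal K_2=\operatorname{span}\{B_3,B_4\}$. These spaces are orthogonal by (20), and their members have equal second and fourth entries. By Lemma 5.1, $v_2=v_4=1$.

Define $\hat{\mathcal L}^\perp$ by (15), and set $\mathcal L^\perp=T\hat{\mathcal L}^\perp T$. By Lemma 5.2 this space has dimension four, and its members have the stated block structure. Since $\mathcal K_1\subseteq\hat{\mathcal L}$,
$$\operatorname{diag}(q-\mathbf 1),\ \operatorname{diag}(x-\mathbf 1)\in\mathcal L,\qquad\operatorname{diag}(q+\mathbf 1),\ \operatorname{diag}(s-\mathbf 1)\in\mathcal L^\perp .$$
For any fixed $c_\gamma$ and large $n$ we have $\delta\le\frac12\kappa^{-1/2}$, so all Newton systems are uniquely solvable.

*First iteration.* The matrices $\Delta X^a=\frac12\operatorname{diag}(q-\mathbf 1)$ and $\Delta S^a=-\frac12\operatorname{diag}(q+\mathbf 1)$ satisfy (1) even without symmetrization, so they form the predictor. Thus $\alpha_a=2/(1+a)<0.1$, the safeguard is used, and $\theta=\theta_0$. In the same way, $\operatorname{diag}(x-\mathbf 1)/\alpha_0$ and $\operatorname{diag}(s-\mathbf 1)/\alpha_0$ form the corrector, because their sum is
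$$-\nu I+\operatorname{diag}u=(\sigma-1)I-\theta_0\Delta X^a\Delta S^a .$$
By Lemma 5.1, $\alpha_c=\alpha_0$. The new iterate is $(\operatorname{diag}x,\operatorname{diag}s)$, with gap $n(1-\alpha_0\nu)\ge8n/9$.

*Second iteration.* In the notation of Lemma 4.2, write $V_0=V-\sum_{l=1}^4t_lB_l$. Lemma 5.2 and $\rho\le\|V\|_F=\sqrt{n/\gamma}$ give
$$\rho=\Theta(\sqrt n),\qquad t_l=\mathcal O(1).$$
By Lemma 5.1, the entries of $V_1$ and $V_2$ outside positions 1 and 3 are then $\mathcal O(1)$. In particular $z=\mathcal O(1)$. In positions 1 and 3 their absolute values are at most $\sqrt\kappa$, while $v_1,v_3=\Theta(\sqrt n)$. Consequently
$$\|V^{-1/2}Q^aV^{-1/2}\|=\frac\rho{\sqrt{2v_3}}+\mathcal O(1)=\Theta(n^{1/4}).$$
By (16), $\alpha_a=\Theta(n^{-1/4})<0.1$, and so
$$(v_1-1)\,\theta\rho^2=\Theta\big(n^{(6-p)/4}\big).$$
For every centering parameter in $[0,1]$, the right-hand side of (17) is $\mathcal O(1)$. Thus (17) holds for all of them if $c_\gamma$ is large enough, and Lemma 4.2 completes the proof. $\square$

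The failure does not depend on landing exactly on the boundary of the neighborhood.

**Corollary 5.4.** *For each problem of Theorem 5.3 there is $\beta<1$, depending on the problem, with the following property. Use the directions of Algorithm 1 with the scaling (12). Take any first step in $[\beta\alpha_0,\alpha_0]$, and afterwards any steps in $[0,1]$ that keep the iterates in $\mathcal N_\infty^-(\gamma)$. Then the gap never falls below $n/2$.*

*Proof.* Let $Y^*=(\operatorname{diag}x,\operatorname{diag}s)$. At points $Y$ near $Y^*$ we have $\alpha_a<0.1$, and the safeguard corrector $d(Y)$ is continuous. All iterates have the block structure of the data. Indeed, conjugation by a diagonal sign matrix that is constant on each block preserves the Newton systems, and hence their unique solutions.

Let $\phi(Y)$ be the smaller eigenvalue of the leading $2\times2$ block of $XS$, minus $\gamma\mu$. This function is smooth near $Y^*$, vanishes at $Y^*$, and is nonnegative at all iterates. Its derivative at $Y^*$ along $d(Y^*)$ is $\gamma\mu(U_{22}+1-\sigma)<0$. Hence there are $c',\bar\alpha>0$ and a closed ball around $Y^*$ on which
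$$\phi(Y+\alpha d(Y))\le\phi(Y)-c'\alpha\qquad(0\le\alpha\le\bar\alpha).$$

The points $Y^*+\alpha d(Y^*)$ with $\bar\alpha\le\alpha\le1$ have positive gap and lie outside $\mathcal N_\infty^-(\gamma)$, so they lie outside its closure. We may therefore shrink the ball so that every admissible step from it is smaller than $\bar\alpha$, and so that the gap on it is at least $n/2$.

As long as the iterates remain in the ball, the steps taken from the first iterate $Y^1$ onward sum to at most $\phi(Y^1)/c'$. This bound tends to zero as $\beta\to1$, and $d$ is bounded on the ball. For $\beta$ close to $1$, induction shows that the iterates never leave it. $\square$

## 6 Conclusion

The polynomial convergence of the two algorithms in [3] extends to scalings within relative distance of order $(\gamma/n)^{3/2}$ and $(\gamma/n)^{5/4}$ of the NT scaling. For $n\ge4$ and large $n/\gamma$, it extends no further than an absolute constant factor. For fixed $\gamma$, the same exponents of $n$ apply to starts on the central path. The weight $\alpha_a^2$ raises the admissible error to order $\gamma/n$. For fixed $\gamma$ and arbitrary starts in the neighborhood, this is the best order attainable with the directions (2).

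These are worst-case statements about an inexact matrix $P$ in systems that are solved exactly. They do not cover random errors, rounding in the linear solves, or codes that insert an approximate scaling into a simplified form of the NT equations. We have not determined the sharp dependence on $\gamma$ for central starts, and we do not claim that the iteration counts of Theorem 3.3 are optimal.

## References

[1] C. Cartis, *Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming*, Applied Numerical Mathematics **59** (2009), 1110–1119.

[2] M. Kočvara, *Failure modes of interior-point SDP solvers on moment–SOS hierarchies*, arXiv:2610.17261, 2026.

[3] M.H. Koulaei and T. Terlaky, *On the extension of a Mehrotra-type algorithm for semidefinite optimization*, AdvOL Report 2007/04, McMaster University, 2007.

[4] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM Journal on Optimization **2** (1992), 575–601.

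[5] R.D.C. Monteiro, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM Journal on Optimization **8** (1998), 797–812.

[6] R.D.C. Monteiro and Y. Zhang, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Mathematical Programming **81** (1998), 281–299.

[7] M. Muramatsu and R.J. Vanderbei, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Mathematics of Operations Research **24** (1999), 149–175.

[8] Y.E. Nesterov and M.J. Todd, *Primal-dual interior-point methods for self-scaled cones*, SIAM Journal on Optimization **8** (1998), 324–364.

[9] M. Salahi and N. Mahdavi-Amiri, *Polynomial time second order Mehrotra-type predictor-corrector algorithms*, Applied Mathematics and Computation **183** (2006), 646–658.

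[10] M. Salahi, J. Peng, and T. Terlaky, *On Mehrotra-type predictor-corrector algorithms*, SIAM Journal on Optimization **18** (2007), 1377–1397.

[11] M.J. Todd, K.C. Toh, and R.H. Tütüncü, *On the Nesterov–Todd direction in semidefinite programming*, SIAM Journal on Optimization **8** (1998), 769–796.

[12] Y. Zhang and D. Zhang, *On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms*, Mathematical Programming **68** (1995), 303–318.

[13] Y. Zhang, *On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming*, SIAM Journal on Optimization **8** (1998), 365–386.

## A Appendix

We record two standard matrix facts, with their proofs.

**Lemma A.1.** *Let $V\succeq I$, $\|V\|_F^2=\kappa$ and $R\in\mathcal S^n$. Then*
$$\|L_V^{-1}R\|_F\le\|V^{-1/2}RV^{-1/2}\|_F\le\|R\|_F,\qquad\|[R,V]\|_F\le\sqrt\kappa\,\|R\|_F .$$

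*Proof.* Work in an orthonormal eigenbasis of $V$. The maps $L_V^{-1}$, $R\mapsto V^{-1/2}RV^{-1/2}$ and $R\mapsto[R,V]$ multiply $R_{ij}$ by $2/(v_i+v_j)$, $1/\sqrt{v_iv_j}$ and $v_j-v_i$, respectively. We have $2/(v_i+v_j)\le1/\sqrt{v_iv_j}\le1$ and $|v_j-v_i|\le\sqrt\kappa$. $\square$

**Lemma A.2.** *If $X,S\succ0$, then $\lambda_{\min}(X\circ S)\le\lambda_{\min}(XS)\le X_{ii}S_{ii}$ for every $i$.*

*Proof.* Let $\lambda=\lambda_{\min}(XS)$, with real unit eigenvector $u$. Then $\lambda=u^T(X\circ S)u$, which gives the first inequality. Moreover $X\succeq\lambda S^{-1}$, and $(S^{-1})_{ii}S_{ii}\ge1$ by the Cauchy–Schwarz inequality. Hence $X_{ii}S_{ii}\ge\lambda$. $\square$
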